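# Sparse + Group-Sparse Dirty Models: Signal-by-Signal Error Bounds and Local Minimax Optimality up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Lozano (2017) bounded the $\ell_2$ error of sparse + group-sparse dirty models without assuming incoherence between the components. Their bound reflects the worst signal with given sparsity levels. We give bounds that follow the individual signal, for groups nested to any depth. They hold at all stationary points of a weakly convex regularized program, under restricted strong convexity, a sample size condition and a sub-Gaussian condition on the gradient.

For balanced hierarchies and Gaussian noise, we prove a lower bound of the same form at each signal. It applies to an oracle that is told every coefficient magnitude within a factor of two, and the arrangement of the coefficients in groups up to relabeling.

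Consequently, in linear regression with a well-conditioned Gaussian design and known noise level $\sigma$, one estimator matches this oracle with probability $1-\delta-2e^{-n/32}$, once $n$ exceeds a constant times the entropy of the support plus $\log(2/\delta)$. The match is up to constant factors in the risk and in the noise level, and an additive term of order $\sigma^2\log(2/\delta)/n$. The constants depend only on a known bound on the conditioning, and not on the dimension, the depth or the signal.

## 1. Introduction

In many high-dimensional problems, some coefficients are active in groups and others are active alone. Dirty models (Jalali et al., 2010; Yang & Ravikumar, 2013) accommodate both by writing $\theta^*=\alpha^*+\beta^*$, where $\alpha^*$ has $s$ nonzero entries and $\beta^*$ has $s_{\mathcal G}$ nonzero groups. Theorem 1 of Yang and Lozano (2017) shows that, under restricted strong convexity (RSC) with curvature $\kappa_1$, the regularized estimator satisfies

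$$\|\tilde\theta-\theta^*\|\le \frac{3}{\kappa_1}\max\{\lambda_1\sqrt s,\ \lambda_2\sqrt{s_{\mathcal G}}\}.\tag{1}$$

This bound charges a selection cost to every active entry and group, including those that are easy to find.

Sharper results are known in several directions. Slope removes excess logarithms for sparse vectors (Bellec et al., 2018), and a large signal removes the logarithm entirely (Ndaoud, 2019). Sorted concave penalties (Feng & Zhang, 2019) attain $\sigma^2(s+s_1\log(p/s))/n$, where $s_1$ counts the small coefficients. For sparsity both between and within groups, minimax rates appear in Abramovich and Grinshtein (2013), Cai et al. (2022) and Li et al. (2023). Oracle rates under uniform minimum-signal conditions are due to Zhang et al. (2023) and Liu et al. (2025).

These results describe a signal through a few parameters. We ask instead for the best error at each signal, whose groups may differ in both occupancy and strength. Our contributions are as follows.

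- **A deterministic bound** for any submodular cost under RSC (Theorem 1). It implies (1) under the original assumptions with Euclidean group norms. Under a sample size condition, it has no bias term for sufficiently strong signals.
- **A signal-by-signal upper bound** for nested groups of any depth, under RSC, a sample size condition and sub-Gaussian gradient noise (Theorem 2).
- **A lower bound of the same form at every signal**, for balanced hierarchies in Gaussian-noise regression (Theorem 3). For Gaussian designs, the two bounds give the optimality described in the abstract (Corollary 2).

We change the regularizer to obtain these results. Proposition 2 shows that, already for orthogonal designs, no convex one would do.

The closest method is that of Feng and Zhang (2019), who write a sorted penalty as a maximum of separable concave penalties. We take that maximum over the dual ball of the submodular norm of Obozinski and Bach (2012). The result is a quadratic envelope of a support penalty, a known construction (El Halabi et al., 2018; Carlsson, 2019). The analysis of stationary points follows the scheme of Loh and Wainwright (2015). Coding costs for supports go back to Birgé and Massart (2001) and Huang et al. (2011), and oracles that know a parameter up to relabeling go back to Robbins (1951). Our split of a signal into a recoverable and a hidden part resembles the decomposition used by Lee et al. (2025) for planted subgraphs.

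## 2. Dirty Models with Submodular Costs: Setup and Formulations

Throughout, $\|\cdot\|$ is the Euclidean norm, $\theta_A$ is $\theta$ with the entries outside $A$ set to zero, and $\delta\in(0,1)$.

### 2.1. Convex regularizers

A *cost* is a nondecreasing submodular function $F$ on subsets of $[p]$, with $F(\emptyset)=0$ and $F(\{j\})>0$ for all $j$. For $U\subseteq[p]$, put $F_U(T)=F(U\cup T)-F(U)$ and

$$B_U=\{z:\|z_T\|^2\le F_U(T)\text{ for all }T\subseteq[p]\},\qquad \Omega_U(\theta)=\max_{z\in B_U}\langle z,\theta\rangle .$$

Vectors in $B_U$ vanish on $U$. We write $B=B_\emptyset$ and $\Omega=\Omega_\emptyset$.

For disjoint groups $G$ covering $[p]$, the *dirty cost* is

$$F_\lambda(A)=\sum_G\min\{\lambda_1^2|A\cap G|,\lambda_2^2\}.$$

Here $B=\{z:\|z\|_\infty\le\lambda_1,\ \max_G\|z_G\|\le\lambda_2\}$. Thus $\Omega$ is the dirty norm $\|\theta\|_\lambda=\inf_{\alpha+\beta=\theta}\{\lambda_1\|\alpha\|_1+\lambda_2\sum_G\|\beta_G\|\}$.

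### 2.2. Weakly convex regularizers

For $\mu\ge0$, let $\rho(x;z)=\int_0^{|x|}(z-\mu u)_+\,du$ be the minimax concave penalty (MCP) of Zhang (2010). We study

$$\underset{\theta\in\mathcal C}{\text{minimize}}\ \ \mathcal L(\theta)+\mathcal R(\theta),\qquad \mathcal R(\theta)=\max_{z\in B}\sum_j\rho(\theta_j;|z_j|),\tag{2}$$

where $\mathcal L$ is differentiable and $\mathcal C$ is convex. When $\mu=0$, we have $\mathcal R=\Omega$. Evaluating $\mathcal R$ is a separable concave maximization in the variables $z_j^2$ over a polymatroid (see Groenevelt, 1991).

The function $\mathcal R+\frac\mu2\|\cdot\|^2$ is a maximum of convex functions, so it is convex. Let $\partial\mathcal R(\theta)$ be its subdifferential shifted by $-\mu\theta$. A point $\tilde\theta\in\mathcal C$ is *stationary* if some $\zeta\in\partial\mathcal R(\tilde\theta)$ satisfies $\langle\nabla\mathcal L(\tilde\theta)+\zeta,\theta-\tilde\theta\rangle\ge0$ for all $\theta\in\mathcal C$. Every local minimum is stationary.

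### 2.3. The entropy of a support

A *hierarchy* is a rooted tree whose leaves are the $p$ coordinates, all at the same depth. An internal node $v$ has $m_v$ children. The hierarchy is *balanced* if $m_v\ge2$ and $m_v$ depends only on the depth of $v$. The usual model of $q$ groups of size $m$ has depth two.

Call a node *active* for $S$ if a leaf of $S$ lies at or below it. Let $k_v(S)$ count the active children of $v$, and define

$$H(S)=\sum_{v\text{ internal}}\phi_{m_v}(k_v(S)),\qquad \phi_m(k)=\sum_{i=1}^k\log\frac{em}{i}.\tag{3}$$

Each summand is a nondecreasing concave function of a coverage function, so $H$ is a cost. Adding a coordinate increases $H$ by at least $1$.

For $t>0$, let $S_t(\theta)$ be the largest minimizer of $\|\theta_{S^c}\|^2+tH(S)$, and let $\Psi_t(\theta)$ be the minimum value. Our benchmark is

$$\mathcal E_t(\theta)=\|\theta_{S_t(\theta)^c}\|^2+t\,|S_t(\theta)|.\tag{4}$$

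A classical oracle inequality would give $\Psi_t$. The smaller quantity $\mathcal E_t$ charges each selected coordinate only for its estimation, with no logarithm.

## 3. Statistical Guarantees in $\ell_2$ Norm

### 3.1. A deterministic bound

Fix a point $\bar\theta$ supported in a set $U$, and define

$$b^2=\max_{A\subseteq U}\{F(U)-F(U\setminus A)-\mu^2\|\bar\theta_A\|^2\}\in[0,F(U)].$$

Thus $b=0$ when every part of the signal is large enough to pay for its marginal cost. The following proposition takes the place of incoherence.

**Proposition 1.** *For all $x,\Delta\in\mathbb R^p$,*

$$\operatorname{dist}(x,B_U)^2\le\max_T\{\|x_T\|^2-F_U(T)\},\tag{5}$$

$$\Omega(\Delta)\le\sqrt{F(U)}\,\|\Delta\|+\Omega_U(\Delta),\tag{6}$$

$$\mathcal R(\bar\theta+\Delta)\ge\mathcal R(\bar\theta)+\Omega_U(\Delta)-b\|\Delta\|-\tfrac\mu2\|\Delta\|^2.\tag{7}$$

We use the following curvature condition, with $\kappa>0$ and $\tau\ge0$.

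**(RSC)** The point $\bar\theta$ lies in $\mathcal C$, and whenever $\bar\theta+\Delta\in\mathcal C$,

$$\langle\nabla\mathcal L(\bar\theta+\Delta)-\nabla\mathcal L(\bar\theta),\Delta\rangle\ge\kappa\|\Delta\|^2-\min\{\tau\Omega(\Delta)^2,\tfrac14\Omega(\Delta)\}.$$

This follows from the usual lower bound $\kappa\|\Delta\|^2-\tau\Omega(\Delta)^2$ when $\mathcal C$ lies in an $\Omega$-ball of radius $1/(8\tau)$.

**Theorem 1.** *Suppose (RSC) holds and $0\le\mu\le\kappa/4$. Let $d=\operatorname{dist}(\nabla\mathcal L(\bar\theta),\frac12B_U)$, and let $\tilde\theta$ be any stationary point of (2).*

*(a) If $\nabla\mathcal L(\bar\theta)\in\frac14B$, then $\|\tilde\theta-\bar\theta\|\le\frac2{3\kappa}\big(\sqrt{F(U)}+2b\big)$.*

*(b) If $16\tau F(U)\le\kappa$, then $\|\tilde\theta-\bar\theta\|\le\frac2\kappa(d+b)$.*

**Corollary 1.** *Under the assumptions of Theorem 1 of Yang and Lozano (2017) with Euclidean group norms, recalled in Appendix B.2, take $F=F_\lambda$ and $0\le\mu\le\kappa_1/4$. Every stationary point satisfies*

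$$\|\tilde\theta-\theta^*\|\le\frac2{\kappa_1}\sqrt{F_\lambda(\operatorname{supp}\theta^*)}\le\frac{2\sqrt2}{\kappa_1}\max\{\lambda_1\sqrt s,\lambda_2\sqrt{s_{\mathcal G}}\}.$$

### 3.2. Upper and lower bounds at each signal

**Theorem 2.** *Fix any hierarchy. Take $F=\lambda^2H$, $0<\mu\le\kappa/4$ and $t=\lambda^2/\mu^2$. For $\theta^*\in\mathbb R^p$, set $S=S_t(\theta^*)$ and $\bar\theta=\theta^*_S$. Suppose that*

$$\nabla\mathcal L(\bar\theta)=g+\nu\xi,\qquad\|g\|\le M\|\theta^*-\bar\theta\|,\qquad \mathbb E e^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}\ \text{ for all }a,$$

*with $\lambda\ge8\nu>0$ and $16\tau F(S)\le\kappa$. With probability at least $1-\delta$, if (RSC) holds at $\bar\theta$, then every stationary point of (2) satisfies*

$$\|\tilde\theta-\theta^*\|^2\le2\Big(1+\frac{2M}\kappa\Big)^2\mathcal E_t(\theta^*)+\frac{32\nu^2}{\kappa^2}\log\frac2\delta .$$

No sparsity or minimum-signal assumption is made, and $\mathcal C$ may depend on the data.

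For the converse, consider the linear model

$$y=X\theta^*+w,\qquad w\sim N(0,\sigma^2I_n)\text{ independent of }X,\qquad\epsilon=\sigma/\sqrt n.\tag{8}$$

Let $\mathcal O(\theta)$ be the set of vectors $\theta'$ for which some automorphism $\pi$ of the tree gives

$$\tfrac12|\theta_j|\le|\theta'_{\pi(j)}|\le|\theta_j|\quad\text{for all }j.$$

An oracle that knows $\theta^*\in\mathcal O(\theta)$ knows the approximate magnitudes and how they are grouped at every level. For a class $\Theta$, write $\mathfrak M(\Theta,\sigma)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2$.

**Theorem 3.** *Suppose the hierarchy is balanced and $\mathbb E X^\top X\preceq nI$ in (8). For every $\theta\in\mathbb R^p$ and every estimator $\hat\theta$, which may depend on $\theta$,*

$$\sup_{\theta^*\in\mathcal O(\theta)}\mathbb P\Big(\|\hat\theta-\theta^*\|^2\ge\frac{\mathcal E_{\epsilon^2/16}(\theta)}{1152}\Big)\ge\frac14 .$$

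*In particular, $\mathcal E_{\epsilon^2/16}(\theta)\le4608\,\mathfrak M(\mathcal O(\theta),\sigma)$.*

### 3.3. Linear regression with Gaussian design

Let the rows of $X$ in (8) be independent $N(0,\Sigma)$ vectors, with $\kappa_0I\preceq\Sigma\preceq I$. Take

$$\mathcal L(\theta)=\frac{\|y-X\theta\|^2}{2n},\qquad F=\lambda^2H,\qquad\lambda=16\epsilon,\qquad\mu=\frac{\kappa_0}{64},\qquad t=\frac{\lambda^2}{\mu^2}.$$

Let $\check\theta$ minimize the convex function $\mathcal L+\Omega$, and set $\mathcal C=\{\theta:\Omega(\theta-\check\theta)\le2\sigma^2\}$. Centering the constraint at $\check\theta$ avoids any bound on the amplitude of $\theta^*$.

**Corollary 2.** *There are absolute constants $c,C>0$ such that the following holds. Suppose*

$$\Psi_t(\theta^*)+\epsilon^2\log(2/\delta)\le c\,\kappa_0\sigma^2.\tag{9}$$

*Then, with probability at least $1-\delta-2e^{-n/32}$, every stationary point of (2) satisfies*

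$$\|\tilde\theta-\theta^*\|^2\le\frac C{\kappa_0^2}\Big(\mathcal E_t(\theta^*)+\epsilon^2\log\frac2\delta\Big).\tag{10}$$

*The same bound holds for the output of $\lceil\log_2n\rceil$ further convex programs started at $\check\theta$. If the hierarchy is balanced, then:*

*(a) $\mathcal E_t(\theta^*)\le C\,\mathfrak M(\mathcal O(\theta^*),\,4096\sigma/\kappa_0)$.*

*(b) $\mathcal E_t(\theta^*)\le C\kappa_0^{-2}\,\mathfrak M(\Theta,\sigma)$ for every class $\Theta\ni\theta^*$ that is invariant under automorphisms and contains $\theta'$ whenever it contains some $\theta$ with $|\theta'|\le|\theta|$ entrywise.*

Since $\Psi_t(\theta^*)\le tH(\operatorname{supp}\theta^*)$, condition (9) holds once $n$ exceeds a constant multiple of $\kappa_0^{-3}(H(\operatorname{supp}\theta^*)+\log(2/\delta))$.

Part (b) covers sparse, group-sparse, dirty and double-sparse classes, as well as mixed-norm balls, with one estimator. For the dirty model with $q$ groups of size $m$, Lemma 1(c) gives

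$$\mathcal E_t(\theta^*)\le t\Big[s\log\frac{e^4p}s+s_{\mathcal G}\Big(2m+\log\frac{e^2q}{s_{\mathcal G}}\Big)\Big].$$

Individual signals can be much easier than this worst case.

**Example.** Fix $\kappa_0$ and let $m\ge\log(eq)$. Take $s_{\mathcal G}$ full groups with squared entries $3t$. Add $s=ms_{\mathcal G}$ coordinates, in distinct other groups, with squared entries at least $t\log(e^2p)$.

Removing $l$ coordinates from a full group saves at most $3l$ in $H$, by Lemma 1(a). Removing an isolated coordinate saves at most $\log(e^2p)$. Lemma 1(b) therefore gives $\mathcal E_t=2st\asymp\epsilon^2s$.

On this signal, the square of (1) is of order $\epsilon^2s\log p$. The bound of Feng and Zhang is of order $\epsilon^2s\log(p/s)$, and the double-sparse minimax rate is at least of order $\epsilon^2s\log(q/s)$. When $s\le\sqrt q$, all three exceed $\mathcal E_t$ by a factor of order $\log p$.

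## 4. Non-convexity and Support Set Recovery

Bellec (2018) showed that convex estimators retain a bias on large signals. The following elementary version applies to every convex penalty.

**Proposition 2.** *In (8), let $X^\top X=nI$, $p\ge2$ and $a\ge\epsilon\sqrt{\log p}$. Let $\hat\theta$ minimize $\|y-X\theta\|^2/(2n)+\mathcal P(\theta)$, where $\mathcal P$ is any fixed proper closed convex function. For some $\theta^*=a\mathbf e_j$,*

$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\ge\tfrac12\epsilon^2\log p\big)\ge\tfrac18.$$

In contrast, Theorem 2 applies to this design with $\kappa=M=1$, $\tau=0$, $\nu=\epsilon$ and $\mathcal C=\mathbb R^p$. With $\lambda=8\epsilon$ and $\mu=1/4$, it gives error $O(\epsilon^2\log(2/\delta))$ once $a^2\ge tH(\{j\})$.

**Remark.** Yang and Lozano use a different non-convex regularizer, the infimal convolution of an entrywise and a groupwise concave penalty. That function need not be weakly convex.

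Take MCP with $\mu=1$, one group of two coordinates, and $\lambda_1<\lambda_2<\sqrt2\lambda_1$. For $\theta_1\ge\lambda_1+\lambda_2$, every split has $\|\beta\|\ge\lambda_2$ or $|\alpha_1|\ge\lambda_1$. By subadditivity of MCP, the infimal convolution equals

$$\min\{\lambda_2^2/2,\ \lambda_1^2/2+\rho(\theta_2;\lambda_1)\}.$$

This has a concave kink in $\theta_2$. So the weak convexity used in their support recovery proofs is unavailable for this penalty, and we do not rely on those results.

For (2), Theorem 1 gives an oracle property in the manner of Loh and Wainwright (2017). Consider (8) with a fixed design, least-squares loss and $q$ groups of size $m$. Take $F=F_\lambda$, with

$$\lambda_1=4\epsilon\sqrt{2\log(4p/\delta)},\qquad\lambda_2=4\epsilon\big(\sqrt m+\sqrt{2\log(2q/\delta)}\big).$$

Suppose $U=\operatorname{supp}\theta^*$ consists of some full groups, together with at most $3\lambda_2^2/(4\lambda_1^2)$ *isolated* coordinates in each other group.

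**Corollary 3.** *Suppose $\|X_G\|_{\rm op}^2\le n$ for each group, and $\|X\Delta\|^2/n\ge\kappa\|\Delta\|^2-\tau\Omega(\Delta)^2$ for all $\Delta$, with $0<\kappa\le1$ and $\tau>0$. Suppose also that $16\tau F(U)\le\kappa$ and $16\tau\Omega(\theta^*)\le1$. Take $\mu=\kappa/4$ and $\mathcal C=\{\theta:8\tau\Omega(\theta)\le1\}$. Assume*

$$|\theta_j^*|\ge\frac{2\lambda_1}\mu\ \text{ on isolated coordinates},\qquad|\theta_j^*|\ge\frac{4\lambda_2}{\mu\sqrt m}\ \text{ on full groups}.$$

*Then, with probability at least $1-2\delta$, the least-squares estimator restricted to $U$ is the only stationary point of (2).*

Corollary 3 of Yang and Lozano asks for entries of order $\max\{\lambda_1,\lambda_2\}/\mu$. On full groups, the requirement above is smaller by a factor of order at least $\sqrt m$.

## 5. Concluding Remarks

For balanced hierarchies and well-conditioned Gaussian designs satisfying (9), the single quantity $\mathcal E_t$ describes the attainable error signal by signal. Within this description, advance knowledge of the magnitudes and grouping pattern is worth only constant factors and an additive parametric term.

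Several limits remain. The comparison in Corollary 2(a) inflates the noise level by a constant, and we have not optimized any constants. The estimator uses $\sigma$ and $\kappa_0$. The upper bound permits unequal group sizes, but the lower bound is proved only for balanced hierarchies.

# Appendix

## A. Proof of Proposition 1

We use two facts from Edmonds (1970). Let $f$ be nondecreasing and submodular on a finite set $V$, with $f(\emptyset)=0$. Write $u(T)=\sum_{j\in T}u_j$ and $P(f)=\{u\ge0:u(T)\le f(T)\text{ for all }T\}$. First, every maximal element of $P(f)$ has $u(V)=f(V)$. Second, for $c\ge0$,

$$\max\{u(V):u\in P(f),\ u\le c\}=\min_T\{f(T)+c(V\setminus T)\}.\tag{11}$$

**Proof of (5) and (6).** Apply (11) with $f=F_U$ and $c_j=x_j^2$, and let $u$ attain the maximum. The vector with entries $\operatorname{sign}(x_j)\sqrt{u_j}$ lies in $B_U$. Its squared distance to $x$ is at most $\sum_j(x_j^2-u_j)$, which equals the right side of (5).

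If $x\in B$, then $\|x_T\|^2\le F(U\cup T)$, so (5) gives $\operatorname{dist}(x,B_U)\le\sqrt{F(U)}$. This implies (6).

**Proof of (7).** Choose a maximizer $z\ge0$ in the definition of $\mathcal R(\bar\theta)$, supported in $U$. Since $\rho$ is nondecreasing in its second argument, we may increase $z$ on $U$ until $\|z\|^2=F(U)$. We claim that

$$\|(z-\mu|\bar\theta|)_+\|\le b.\tag{12}$$

For $\mu=0$, both sides equal $\sqrt{F(U)}$. For $\mu>0$, the identity $2\mu\rho(x;z_j)=z_j^2-(z_j-\mu|x|)_+^2$ gives

$$\|(z-\mu|\bar\theta|)_+\|^2=F(U)-2\mu\mathcal R(\bar\theta).$$

By (11) on the ground set $U$, there is $u\in P(F)$ with $u_j\le\mu^2\bar\theta_j^2$ and $u(U)=F(U)-b^2$. Using $\sqrt u$ in the definition of $\mathcal R$ shows that $2\mu\mathcal R(\bar\theta)\ge u(U)$. This proves (12).

Now take $v\in B_U$. Then $z+|v|\in B$, because submodularity gives

$$\|z_T\|^2+\|v_T\|^2\le F(T\cap U)+F(T\cup U)-F(U)\le F(T).$$

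Weak convexity of MCP gives

$$\rho(\bar\theta_j+\Delta_j;z_j)\ge\rho(\bar\theta_j;z_j)-(z_j-\mu|\bar\theta_j|)_+|\Delta_j|-\tfrac\mu2\Delta_j^2\qquad(j\in U),$$

$$\rho(\Delta_j;|v_j|)\ge v_j\Delta_j-\tfrac\mu2\Delta_j^2\qquad(j\notin U).$$

Sum these inequalities, apply (12), and maximize over $v$ to obtain (7). ∎

## B. Proofs for $\ell_2$ Error Bounds

### B.1. Proof of Theorem 1

Put $\Delta=\tilde\theta-\bar\theta$. The vector $\zeta$ in the definition of stationarity satisfies

$$\mathcal R(\bar\theta)\ge\mathcal R(\tilde\theta)-\langle\zeta,\Delta\rangle-\tfrac\mu2\|\Delta\|^2.$$

Adding (7) gives $\langle\zeta,\Delta\rangle\ge\Omega_U(\Delta)-b\|\Delta\|-\mu\|\Delta\|^2$. Stationarity gives $\langle\nabla\mathcal L(\tilde\theta)+\zeta,\Delta\rangle\le0$. With (RSC), we obtain

$$(\kappa-\mu)\|\Delta\|^2+\Omega_U(\Delta)\le b\|\Delta\|-\langle\nabla\mathcal L(\bar\theta),\Delta\rangle+\min\{\tau\Omega(\Delta)^2,\tfrac14\Omega(\Delta)\}.\tag{13}$$

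For (a), the last two terms sum to at most $\frac12\Omega(\Delta)$. By (6), $(\kappa-\mu)\|\Delta\|\le b+\frac12\sqrt{F(U)}$. Since $\kappa-\mu\ge3\kappa/4$, the claim follows.

For (b), we have $-\langle\nabla\mathcal L(\bar\theta),\Delta\rangle\le d\|\Delta\|+\frac12\Omega_U(\Delta)$. By (6), $\Omega(\Delta)\le2\max\{\Omega_U(\Delta),\sqrt{F(U)}\|\Delta\|\}$. So the minimum in (13) is at most $\frac12\Omega_U(\Delta)+4\tau F(U)\|\Delta\|^2$. Hence

$$(\kappa-\mu-4\tau F(U))\|\Delta\|\le d+b,$$

and the factor on the left is at least $\kappa/2$. ∎

### B.2. Proof of Corollary 1

The assumptions involve a second dirty norm $\|\cdot\|_\eta$ and the ratio $\bar\eta=\max_i\lambda_i/\eta_i$. They are:

- $\mathcal C=\{\theta:\|\theta\|_\eta\le r\}$ contains $\theta^*$, and $\nabla\mathcal L(\theta^*)\in\frac14B$.
- $\langle\nabla\mathcal L(\theta^*+\Delta)-\nabla\mathcal L(\theta^*),\Delta\rangle$ is at least $\kappa_1\|\Delta\|^2-\tau_1\|\Delta\|_\eta^2$ for $\|\Delta\|\le1$, and at least $\kappa_2\|\Delta\|-\tau_2\|\Delta\|_\eta$ for $\|\Delta\|\ge1$.
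- $4r\tau_2\le\kappa_2$, $5r\bar\eta\le\kappa_2$, and $8\tau_1r\eta_i\le\lambda_i$ for $i=1,2$.

Since $\rho(\cdot;z)$ is $z$-Lipschitz, $\mathcal R$ is 1-Lipschitz with respect to $\Omega$. Therefore $\partial\mathcal R\subseteq B$.

Put $\Delta=\tilde\theta-\theta^*$. As in the original proof, if $\|\Delta\|>1$, stationarity gives

$$\kappa_2\|\Delta\|\le(\tau_2+\tfrac54\bar\eta)\|\Delta\|_\eta\le2r(\tau_2+\tfrac54\bar\eta)\le\kappa_2,$$

a contradiction. Thus $\|\Delta\|\le1$.

Moreover, $\tau_1\|\Delta\|_\eta^2\le2r\tau_1\|\Delta\|_\eta\le\frac14\Omega(\Delta)$. The proof of Theorem 1(a) needs only this tolerance, and only at this $\Delta$. It therefore applies with $U=\operatorname{supp}\theta^*$. Finish with $b^2\le F_\lambda(U)\le\lambda_1^2s+\lambda_2^2s_{\mathcal G}$. ∎

### B.3. Proof of Theorem 2

Apply Theorem 1(b) with $U=S$. Lemma 1(b) gives $b=0$.

The set $\frac12B_S$ is the set $B_S$ for the cost $\lambda^2H/4$, and $\lambda^2/4\ge10\nu^2$. So (5) and Lemma 2 give, with probability at least $1-\delta$,

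$$d\le M\|\theta^*_{S^c}\|+\nu\sqrt{3|S|+4\log(2/\delta)}.\tag{14}$$

Now $\|\tilde\theta-\theta^*\|\le\|\theta^*_{S^c}\|+2d/\kappa$. Square this inequality and use $24\nu^2/\kappa^2\le t$. ∎

### B.4. Proof of Theorem 3

Put $t=\epsilon^2/16$ and $S=S_t(\theta)$, and define

$$W=\{j\notin S:|\theta_j|>\epsilon\},\qquad E_1=\sum_j\min\{\theta_j^2,\epsilon^2\},\qquad E_2=\|\theta_W\|^2.$$

Lemma 1(b) gives $\theta_j^2\ge t$ on $S$, so $\mathcal E_t(\theta)\le E_1+E_2$. The Kullback–Leibler divergence between the laws of $(X,y)$ under $\theta'$ and $\theta''$ is at most $\|\theta'-\theta''\|^2/(2\epsilon^2)$.

**Case 1: $E_2\le8E_1$.** We use Assouad's argument. Let $a_j=\frac12\min\{|\theta_j|,\epsilon\}$, and draw the $\theta^*_j$ independently and uniformly from $\{|\theta_j|,|\theta_j|-a_j\}$. Then $\theta^*\in\mathcal O(\theta)$.

Decode each coordinate by rounding $\hat\theta_j$ to the nearer value. Neighboring hypotheses have divergence at most $1/8$, and hence total variation at most $1/4$. So each coordinate with $a_j>0$ is decoded wrongly with probability at least $3/8$.

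Let $Y$ be the sum of $a_j^2$ over wrongly decoded coordinates, and let $A=\sum_ja_j^2=E_1/4$. Since $Y\le A$ and $\mathbb EY\ge3A/8$, we have $\mathbb P(Y\ge A/8)\ge1/4$. On this event,

$$\|\hat\theta-\theta^*\|^2\ge Y/4\ge E_1/128\ge\mathcal E_t(\theta)/1152.$$

**Case 2: $E_2>8E_1$.** Put $x=E_2/\epsilon^2$. Since $E_1\ge\epsilon^2|W|$, we have $x>8|W|\ge8$.

Let $\pi$ be uniform on the group of automorphisms that fix every leaf of $S$. Take $\theta^*=\theta^\pi$, where $\theta^\pi_{\pi(j)}=\theta_j$. Comparing with the law under $\theta_S$, the mutual information $I$ between $\pi$ and the data satisfies

$$I\le\frac{\|\theta_{S^c}\|^2}{2\epsilon^2}\le\frac{E_1+E_2}{2\epsilon^2}\le\frac{9x}{16}.$$

By the triangle inequality and group invariance,

$$p_*:=\sup_a\mathbb P\big(\|\theta^\pi-a\|^2<E_2/32\big)\le\mathbb P\big(\|\theta^\pi-\theta\|^2<E_2/8\big).$$

On the last event, let $T=\{j\in W:\pi(j)\in W\}$. The permutation $\pi$ maps $W\setminus T$ outside $S\cup W$, where $\theta$ has squared norm at most $E_1$. Therefore

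$$\|\theta_{W\setminus T}\|\le\sqrt{E_2/8}+\sqrt{E_1}\le\sqrt{E_2/2},$$

and so $\|\theta_T\|^2\ge E_2/2$. Lemma 1(b) gives $H_S(T)\ge E_2/(2t)=8x$. By Lemma 3, any such set $T$ has at least $e^{2x-|W|}$ images under the group, and these are equally likely.

A union bound over the pairs $(T,\pi(T))$ of subsets of $W$ now gives

$$p_*\le4^{|W|}e^{|W|-2x}\le e^{-1.7x}.$$

Finally, apply data processing to the event $\{\|\hat\theta-\theta^\pi\|^2<E_2/32\}$, comparing the joint law with the product of its marginals. This gives Fano's inequality in the form

$$\mathbb P\big(\|\hat\theta-\theta^\pi\|^2<E_2/32\big)\le\frac{I+\log2}{\log(1/p_*)}\le\frac{9x/16+\log2}{1.7x}<\frac12.$$

Since $E_2/32\ge\mathcal E_t(\theta)/36$, the theorem follows. ∎

### B.5. Proof of Corollary 2

Set $\kappa=\kappa_0/16$, $\tau=1/(16\sigma^2)$, $S=S_t(\theta^*)$, $\bar\theta=\theta_S^*$ and $h=\theta^*-\bar\theta$.

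**Curvature.** We argue as in Raskutti et al. (2010). Gordon's (1988) inequality states that, for a standard Gaussian $n\times p$ matrix $\mathbf G$ and a compact set $\mathcal K$ of unit vectors,

$$\mathbb E\min_{u\in\mathcal K}\|\mathbf Gu\|\ge\mathbb E\|g_n\|-\mathbb E\max_{u\in\mathcal K}\langle g_p,u\rangle,$$

where $g_n$ and $g_p$ are standard Gaussian vectors. Take $\mathcal K=\{\Sigma^{1/2}\Delta:\|\Sigma^{1/2}\Delta\|=1,\ \Omega(\Delta)\le\sigma\}$.

Apply Lemma 2 to $\xi=\Sigma^{1/2}g_p$ and the empty set. Since $H\ge1$ on nonempty sets, $\lambda\xi/\sqrt{10+Z_\emptyset}\in B$. Also $\mathbb EZ_\emptyset\le4\log(7/6)<1$. Thus

$$\mathbb E\max_{u\in\mathcal K}\langle g_p,u\rangle\le\sqrt{11}\,\sigma/\lambda\le\sqrt n/4.$$

Since $\mathbb E\|g_n\|\ge\frac34\sqrt n$, Gaussian concentration gives $\min_{\mathcal K}\|\mathbf Gu\|\ge\sqrt n/4$ with probability at least $1-e^{-n/32}$. On this event,

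$$\|X\Delta\|^2/n\ge\kappa\|\Delta\|^2-\tau\Omega(\Delta)^2\quad\text{for all }\Delta.\tag{15}$$

Indeed, the right side is negative when $\Omega(\Delta)>\sigma\|\Sigma^{1/2}\Delta\|$, and otherwise (15) follows by rescaling.

**Gradient.** The vector $u=y-X\bar\theta=Xh+w$ has independent $N(0,\varsigma^2)$ entries, where $\varsigma^2=\sigma^2+h^\top\Sigma h\le2\sigma^2$ by (9). Gaussian conditioning gives

$$X=u(\Sigma h)^\top/\varsigma^2+X',$$

where $X'$ is independent of $u$ and has independent centered Gaussian rows with covariance at most $I$. Hence

$$-\nabla\mathcal L(\bar\theta)=\frac{\|u\|^2}{n\varsigma^2}\Sigma h+\frac1nX'^\top u.$$

With probability at least $1-e^{-n/8}$, we have $\|u\|^2\le2n\varsigma^2$. Conditionally on any such $u$, the gradient assumption of Theorem 2 holds with $M=2$ and $\nu=2\epsilon$. So (14) holds with conditional probability at least $1-\delta$.

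**Feasibility.** Put $K=d+\sqrt{F(S)}$. Each of $\|h\|^2$, $\epsilon^2|S|$ and $F(S)$ is at most $\Psi_t(\theta^*)$. Thus (14) and (9), with $c$ small enough, give $48\tau K^2\le\kappa$. In particular, $16\tau F(S)\le\kappa$.

Let $\Delta=\check\theta-\bar\theta$. The optimality of $\check\theta$ and (7) with $\mu=0$ give

$$\|X\Delta\|^2/n+\tfrac12\Omega_S(\Delta)\le K\|\Delta\|.$$

By (6), $\Omega(\Delta)\le3K\|\Delta\|$. Then (15) gives $\|\Delta\|\le2K/\kappa$, and so

$$\Omega(\Delta)\le6K^2/\kappa\le1/(8\tau)=2\sigma^2.$$

Thus $\bar\theta\in\mathcal C$, and (15) implies (RSC). The conclusion of Theorem 2 now gives (10).

**Computation.** We use the local convex approximation of Feng and Zhang (2019). Start at $\theta^0=\check\theta$, and let $\theta^{k+1}$ minimize the convex function $\mathcal L+\mathcal R+\frac\mu2\|\cdot-\theta^k\|^2$ over $\mathcal C$.

The loss $\mathcal L+\frac\mu2\|\cdot-\theta^k\|^2$ still satisfies (RSC), and its value of $d$ is larger by at most $\mu\|\theta^k-\bar\theta\|$. Theorem 1(b) gives

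$$\|\theta^{k+1}-\bar\theta\|\le2d/\kappa+\tfrac12\|\theta^k-\bar\theta\|.$$

Since $\|\theta^0-\bar\theta\|\le2K/\kappa\le2\sigma/\sqrt{3\kappa}$, the iterate $k=\lceil\log_2n\rceil$ satisfies (10).

**Optimality.** Part (a) is Theorem 3 at noise level $4\sqrt{nt}=4096\sigma/\kappa_0$.

For (b), put $\gamma=16t/\epsilon^2\ge1$. By (4), $\mathcal E_t(\theta^*)=\gamma\,\mathcal E_{\epsilon^2/16}(\theta^*/\sqrt\gamma)$. Since $\mathcal O(\theta^*/\sqrt\gamma)\subseteq\Theta$, Theorem 3 bounds this by $4608\gamma\,\mathfrak M(\Theta,\sigma)$. ∎

## C. Proofs for Non-convexity and Support Set Recovery

### C.1. Proof of Proposition 2

The estimator is $f(X^\top y/n)$, where $f$ is the proximal map of $\mathcal P$ and is 1-Lipschitz. Also $X^\top y/n\sim N(\theta^*,\epsilon^2I)$.

Let $a_0=\epsilon\sqrt{\log p}$, let $(i,j)$ be a uniform pair of distinct indices, and let $\xi\sim N(0,\epsilon^2I)$. Put

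$$Y=a\mathbf e_i+a_0\mathbf e_j+\xi,\qquad Y'=a\mathbf e_j+a_0\mathbf e_i+\xi.$$

Since $\|Y-Y'\|=\sqrt2(a-a_0)$, the triangle inequality gives

$$\|f(Y)-a\mathbf e_i\|+\|f(Y')-a\mathbf e_j\|\ge\sqrt2\,a_0.$$

The two terms have the same law. So for some value of $i$, the first is at least $a_0/\sqrt2$ with conditional probability at least $1/2$.

Given $i$, the likelihood ratio of $Y$ with respect to $N(a\mathbf e_i,\epsilon^2I)$ has second moment $(e^{a_0^2/\epsilon^2}+p-2)/(p-1)=2$. By Cauchy–Schwarz, the same event has probability at least $1/8$ under $N(a\mathbf e_i,\epsilon^2I)$. ∎

### C.2. Proof of Corollary 3

For $\Delta$ supported in $U$, (6) gives $\Omega(\Delta)\le\sqrt{F(U)}\|\Delta\|$. Hence $X_U^\top X_U/n\succeq\frac{15}{16}\kappa I$. Let $\bar\theta$ be the least-squares estimator on $U$.

Both $\nabla\mathcal L(\bar\theta)$ and $\mu(\bar\theta-\theta^*)$ are centered Gaussian, with covariance at most $\epsilon^2I$ on each group. By Gaussian tail bounds and a union bound, both lie in $\frac14B$ with probability at least $1-2\delta$. We work on this event.

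First, $\Omega(\bar\theta-\theta^*)\le F(U)/(4\mu)\le1/(16\tau)$. So $\bar\theta\in\mathcal C$ and (RSC) holds.

Second, $d=0$. The gradient vanishes on $U$. In a group that is not full, adding $l$ coordinates to $U$ costs at least $\min\{\lambda_1^2l,\lambda_2^2/4\}$. Hence $2\nabla\mathcal L(\bar\theta)\in B_U$.

Third, $b=0$, which can be checked group by group. An isolated coordinate has $\mu|\bar\theta_j|\ge\lambda_1$ and marginal cost at most $\lambda_1^2$. The same holds in full groups if $\sqrt m\lambda_1<2\lambda_2$.

Otherwise, the 1-Lipschitz function $\psi(x)=\|\min\{|x|,\lambda_1\}\|$ satisfies $\psi(\mu\theta_G^*)\ge2\lambda_2$ on each full group $G$. Hence $\psi(\mu\bar\theta_G)\ge\lambda_2$. For $A\subseteq G$, it follows that

$$F(G\setminus A)+\mu^2\|\bar\theta_A\|^2\ge\min\{\psi(\mu\bar\theta_G)^2,\lambda_2^2\}\ge F(G).$$

Theorem 1(b) now shows that every stationary point equals $\bar\theta$. Conversely, (7) with $b=0$ gives $B_U\subseteq\partial\mathcal R(\bar\theta)$, so $\bar\theta$ is stationary. ∎

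## D. Lemmas on Hierarchies

Write $H_S(T)=H(S\cup T)-H(S)$. Call $S$ *$t$-strong* for $\theta$ if $\|\theta_A\|^2\ge t[H(S)-H(S\setminus A)]$ for all $A\subseteq S$.

**Lemma 1.**

*(a) For $l\ge1$ and $k+l\le m$, we have $\phi_m(k+l)-\phi_m(k)\le l\log\frac{e^2m}{k+l}$.*

*(b) The set $S=S_t(\theta)$ is well defined, is $t$-strong, and contains every $t$-strong set. Moreover, $\theta_j^2\ge t$ on $S$, and $\|\theta_T\|^2\le tH_S(T)$ for $T\subseteq S^c$.*

*(c) For $q$ groups of size $m$, a union of $s$ coordinates and $s_{\mathcal G}$ groups has*

$$H\le s\log(e^4p/s)+s_{\mathcal G}\big(2m+\log(e^2q/s_{\mathcal G})\big).$$

*Proof.* For (a), use $\prod_{i=1}^l\frac{k+i}{k+l}\ge l!/l^l\ge e^{-l}$.

For (b), the function $J(A)=tH(A)-\|\theta_A\|^2$ is submodular, so its minimizers are closed under union. Comparing $S$ with $S\setminus A$ and with $S\cup T$ gives the stated inequalities. Taking $A=\{j\}$ gives $\theta_j^2\ge t$. If $S'$ is $t$-strong, then

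$$J(S\cup S')\le J(S)+J(S')-J(S\cap S')\le J(S),$$

so $S'\subseteq S$.

For (c), suppose the $s$ coordinates meet $\ell\le s$ groups. By (a) and concavity, they cost at most

$$\ell\log(e^2q/\ell)+s\log(e^2m\ell/s)\le s\log(e^4p/s).$$

The full groups cost at most $s_{\mathcal G}(2m+\log(e^2q/s_{\mathcal G}))$. Finally, $H$ is subadditive. ∎

The next lemma bounds the noise beyond $S$ in terms of $|S|$ rather than $H(S)$, uniformly in the depth.

**Lemma 2.** *Fix any hierarchy and any set $S$. Suppose $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$. Then $Z_S=\max_T\{\|\xi_T\|^2-10H_S(T)\}$ satisfies*

$$\mathbb Ee^{Z_S/4}\le\tfrac76e^{3|S|/4}.$$

*In particular, $Z_S\le3|S|+4\log(2/\delta)$ with probability at least $1-\delta$.*

*Proof.* We first show that

$$\sum_{T\subseteq S^c}e^{-2H_S(T)}\le\tfrac76e^{2|S|/5}.\tag{16}$$

For a node $v$, let $z_v$ be the sum of $e^{-2H^v(T)}$ over nonempty sets $T$ of leaves at or below $v$. Here $H^v$ is the part of (3) belonging to the subtree rooted at $v$. We claim that $z_v\le6^{-h}$ when $v$ has height $h$.

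Leaves have $z_v=1$. For $h\ge1$, put $x_h=e^{-2}6^{-(h-1)}$, and note that $x_h/(1-x_h)\le6^{-h}$. Since $e^{-2\log(em_v/i)}\le e^{-2}i/m_v$, induction gives

$$z_v\le\sum_{l\ge1}\binom{m_v}l\frac{l!}{m_v^l}\,x_h^l\le\frac{x_h}{1-x_h}\le6^{-h}.$$

This proves the claim, and with it (16) for $S=\emptyset$.

Suppose $S\ne\emptyset$. A set $T\subseteq S^c$ is specified by choosing, at each internal node active for $S$, some inactive children and a nonempty set of leaves at or below each of them. The cost $H_S(T)$ is additive over these choices, so the sum in (16) factors.

A node of height $h$ with $k=k_v(S)\ge1$ contributes a factor of at most

$$\sum_{l\ge0}\binom{m_v-k}lx_h^l\prod_{i=k+1}^{k+l}\frac i{m_v}\le\sum_{l\ge0}\binom{k+l}lx_h^l=(1-x_h)^{-(k+1)}\le e^{2k6^{-h}}.$$

At each height, the numbers $k_v(S)$ sum to at most $|S|$. Since $\sum_{h\ge1}6^{-h}=1/5$, (16) follows.

Next, for a standard Gaussian vector $g$ independent of $\xi$,

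$$\mathbb Ee^{\|\xi_A\|^2/4}=\mathbb Ee^{\langle\xi,g_A\rangle/\sqrt2}\le\mathbb Ee^{\|g_A\|^2/4}=2^{|A|/2}.$$

The maximum defining $Z_S$ is attained at a superset of $S$. Using $H_S(T)\ge|T|$ for $T\subseteq S^c$,

$$\mathbb Ee^{Z_S/4}\le\sum_{T\subseteq S^c}2^{(|S|+|T|)/2}e^{-5H_S(T)/2}\le2^{|S|/2}\cdot\tfrac76e^{2|S|/5}\le\tfrac76e^{3|S|/4}.$$

Markov's inequality gives the tail bound. ∎

**Lemma 3.** *In a balanced hierarchy, let $T\subseteq S^c$. Let $N$ be the number of images of $T$ under automorphisms that fix every leaf of $S$. Then*

$$H_S(T)\le4\log N+4|T|.$$

*Proof.* Call the root and the nodes active for $S$ *old*. Call the remaining nodes active for $S\cup T$ *new*. Let $l_v$ count the new children of $v$, and write $k_v=k_v(S)$.

Fix an ordering of the children of each node. We build an embedding from the top down, keeping old nodes fixed. At each old or new internal node $v$, choose $l_v$ of the $m_v-k_v$ non-old children of its image, and map the new children of $v$ to them in order.

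Because the tree is balanced, every such embedding extends to an automorphism. The image of $T$ determines all the choices. Hence

$$N\ge\prod_v\binom{m_v-k_v}{l_v}.$$

For $l\ge1$ and $k+l\le m$, we have $\binom{m-k}l\ge\big(\frac{m-k}l\big)^l\ge\big(\frac m{k+l}\big)^l$. Together with Lemma 1(a), this gives

$$H_S(T)\le\log N+2\sum_vl_v.$$

The sum $\sum_vl_v$ counts the new nodes. They form a forest with $|T|$ leaves, so at most $|T|$ of them have two or more new children. Each new node with exactly one new child contributes a factor $m_v\ge2$ to the product above, so there are at most $\log_2N$ such nodes. Therefore

$$H_S(T)\le(1+2/\log2)\log N+4|T|\le4\log N+4|T|.\qquad∎$$
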